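\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Optimal Stopping with Infinitely Many Rights\\ under Nonconvex Nonlinear Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

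\begin{abstract}
We study multiple stopping with countably many exercise rights, whose dates are constrained to a closed set $K$, under nonlinear expectations which need not be convex or concave. The reward is dominated and pathwise upper semicontinuous. We first prove a Fatou lemma for strategies. If $K$ contains no Tsirelson tree, then under every filtration consistent nonlinear expectation satisfying the standing hypotheses of Bayraktar and Yao, each sequence of strategies has a pathwise cluster point which is again a strategy and loses no value. Optimal strategies therefore exist, and in a Brownian filtration the condition on $K$ cannot be weakened. We then treat every closed set $K$, for bounded rewards evaluated by a Brownian backward SDE with a Lipschitz generator. An optimal strategy always exists in the weak formulation, and its backward SDE has no orthogonal martingale part. For continuous rewards, it attains the value of the original problem. This second result also covers control problems such as finite fuel singular control.
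\end{abstract}

\textbf{Key words}: nonlinear expectations, multiple optimal stopping, Fatou lemma, weak formulation, Tsirelson's equation.

\textbf{MSC-classification}: 60G40, 60H10, 93E20

\section{Introduction}

The holder of a swing option chooses stopping times $\tau_1,\dots,\tau_d$ and receives a reward depending on all of them. Under the linear expectation, optimal exercise times were constructed by Carmona and Touzi \cite{CT} and by Kobylanski, Quenez and Rouy-Mironescu \cite{KQR}. Under Knightian uncertainty, the linear expectation is replaced by a filtration consistent nonlinear expectation $\E$ in the sense of Bayraktar and Yao \cite{BY}. Li \cite{L1} proved that optimal multiple stopping times exist when $\E$ is sublinear and the reward family is uniformly continuous in expectation. Concave $g$-expectations with additive rewards are treated in \cite{L2}. Grigorova, Quenez and Yuan \cite{GQY} need neither convexity nor concavity, but restrict the agent to Bermudan strategies.

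All these works argue by induction on the number of rights. This is not possible for a contract with a continuously adjustable volume, where there are infinitely many exercise dates and there may be no first one. We therefore consider
\begin{equation}\label{problem}
v_0=\sup\big\{\E[F(\tau)]:\ \tau=(\tau_1,\tau_2,\dots)\text{ is a sequence of stopping times},\ \tau\in K\text{ a.s.}\big\},
\end{equation}
where $K\subset[0,T]^{\N}$ is closed and $F(\omega,\cdot)$ is upper semicontinuous. Control problems with a compact set of control paths can be put in this form (see Section 5).

For a linear expectation, the usual substitute for induction is the compactness of randomized strategies \cite{BC,ENJ}. The maximum is then attained at an extreme point, which in continuous time may or may not be a true strategy \cite{BL}. For a nonlinear expectation this method fails at the start. The operator $\E$ is not defined on randomized payoffs. Even for a $g$-expectation, where it has a natural extension, the value is not upper semicontinuous under convergence in law (Example \ref{notusc}). The same difficulty arises for controlled backward SDEs: the existence theorem of \cite{BGM} concerns generators which do not depend on $z$, and that of \cite{BLRT} is Markovian and requires a convexity condition.

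In the present work, we overcome this difficulty in two ways. The first is a compactness theorem which uses no randomization (Theorem \ref{fatou}). Call $K$ \emph{tame} if it does not contain a sequence of free binary decisions accumulating backward in time (Definition \ref{tame}). Given strategies $\sigma^n$ approaching a tame set and dominated payoffs $\xi_n$, we construct a strategy $\tau$ and a payoff $\xi$ such that
\[
(\tau,\xi)\text{ is a.s. a cluster point of }(\sigma^n,\xi_n)\qquad\text{and}\qquad \E[\xi]\geq\limsup_{n\to\infty}\E[\xi_n].
\]
No structure is imposed on the filtration, and $\E$ need not be convex, concave or dominated by a sublinear expectation. As far as we know, this is new even for a single stopping time. It yields existence and stability for \eqref{problem}. Conversely, in a Brownian filtration, existence fails for some Lipschitz reward whenever $K$ is not tame.

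The second result needs no condition on the closed set $K$ (Theorem \ref{weak}). Let a bounded reward be evaluated by a Brownian backward SDE whose generator is Lipschitz in $(y,z)$ and depends continuously on the past of the strategy. Then an optimal strategy exists in the weak formulation, and its backward SDE is driven by the Brownian motion alone. For continuous rewards, the weak and the original problems have the same value. The idea is that oscillations of the $Z$-component along a maximizing sequence create an extra noise in the limit. This noise belongs to the agent, who may change its drift and so recover the value lost in the limit.

Several ingredients come from elsewhere. The form of Theorem \ref{fatou} follows the static Fatou lemma of Schmeidler \cite{S}. Its proof uses half-relaxed limits as in Barles and Perthame \cite{BP} and measurable random subsequences as in Kabanov and Stricker \cite{KS}. Definition \ref{tame} and Lemma \ref{pruning} are modelled on the Glimm--Effros dichotomy \cite{HKL}. The counterexample rests on Tsirelson's equation \cite{T} in its discrete form \cite{Y}. Regarding scope, our semicontinuity assumption is pathwise. It is not comparable with the uniform continuity in expectation used in \cite{KQR,L1}, and unlike \cite{BLRT} we do not treat general controlled diffusion coefficients.

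The rest of the paper has the following structure. Section 2 formulates the problem and introduces tame sets. Section 3 contains the Fatou lemma and its consequences, and Section 4 deals with arbitrary constraints. Section 5 transfers the results to control problems. The properties of nonlinear expectations that we use are collected in the Appendix.

\section{The multiple stopping problem with infinitely many rights}

Fix $T>0$ and a complete probability space $(\Omega,\F,P)$ with a filtration $\mathbb{F}=\{\F_t\}_{t\in[0,T]}$ satisfying the usual conditions, with $\F_0$ trivial. We write $\St_\rho$ for the set of stopping times with values in $[\rho,T]$. In Sections 2 and 3, $\E$ is an $\mathbb{F}$-expectation satisfying the standing hypotheses of \cite{BY}, called (H0)--(H4) in \cite{L1}, and $\D$ is the set of nonnegative elements of its domain. Only properties (E1)--(E5) of the Appendix will be used.

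A \emph{schedule} is a point of the compact space $H=[0,T]^{\N}$. Its history before time $t$ is $x\wedge t=(x_i\wedge t)_{i\geq1}$. Set
\[
d(x,y)=\sum_{i\geq1}2^{-i}|x_i-y_i|,\qquad d_t(x,y)=d(x\wedge t,y\wedge t).
\]
The pseudometric $d_t$ is nondecreasing and $1$-Lipschitz in $t$, and $d_T=d$. We put $d_t(x,L)=\inf_{y\in L}d_t(x,y)$, with $d_t(x,\emptyset)=\infty$.

A \emph{strategy} is an element of $\St_0^{\N}$, or equivalently a random schedule $\tau$ such that $\tau\wedge t$ is $\F_t$-measurable for every $t$. Throughout, $K\subset H$ is nonempty and closed, and $\St^K$ is the set of strategies which belong to $K$ a.s.

\begin{definition}
A reward is an $\F_T\otimes\mathcal{B}(H)$-measurable function $F\geq0$ such that $F(\omega,\cdot)$ is upper semicontinuous for each $\omega$ and $\sup_xF(\cdot,x)\leq\eta$ for some $\eta\in\D$.
\end{definition}

A reward given only on $K$ can be extended by zero. If the agent has followed $\sigma\in\St^K$ before $S\in\St_0$, the value function is
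\begin{equation}\label{value}
v(S,\sigma)=\esssup\big\{\E_S[F(\tau)]:\ \tau\in\St^K,\ \tau\wedge S=\sigma\wedge S\big\}.
\end{equation}
For $S=0$ this is the number $v_0$ in \eqref{problem}.

\begin{definition}\label{tame}
A Tsirelson tree in $K$ consists of times $T\geq s_1>s_2>\cdots>0$ and a continuous map $\psi:\{0,1\}^{\N}\to K$ such that, for all $k$, $a$ and $b$,
\begin{equation}\label{tree}
\psi(a)\wedge s_k=\psi(b)\wedge s_k\quad\Longleftrightarrow\quad a_j=b_j\text{ for all }j\geq k.
\end{equation}
The set $K$ is said to be tame if it contains no Tsirelson tree.
\end{definition}

Thus the digit $a_k$ is chosen during $[s_{k+1},s_k)$.

\begin{example}\label{extame}
Suppose that for each $t<T$ there is a Borel map $\pi_t$ from $K$ to a Polish space such that $\pi_t(x)=\pi_t(y)$ if and only if $d_s(x,y)=0$ for some $s>t$. Then $K$ is tame. Indeed, given a Tsirelson tree, let $t=\lim s_k$. By \eqref{tree}, the map $\pi_t\circ\psi$ has countable level sets and is unchanged when finitely many digits are changed. This contradicts Kolmogorov's zero-one law for fair coin tossing.

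The criterion holds, with $\pi_t(x)=(x\wedge t,(I_{\{x_i\leq t\}})_i)$, if no schedule in $K$ contains an infinite strictly decreasing sequence of dates. This covers $d$ rights under any closed constraint (take $x_i=T$ for $i>d$), and every closed subset of $\{x_1\leq x_2\leq\cdots\}$.
\end{example}

We use tameness through the following operation. For a closed set $L\subset K$, $0<r<s\leq T$ and $\eps>0$, let
\[
D_{r,s,\eps}L=\{x\in L:\ d_r(x,x')=0\text{ and }d_s(x,x')\geq\eps\text{ for some }x'\in L\}.
\]
By compactness, this set is closed.

\begin{lemma}\label{pruning}
Let $K$ be tame, $T\geq t_0>t_1>\cdots>0$ and $\eps_m>0$. Set $K_0=K$ and $K_m=D_{t_m,t_{m-1},\eps_m}K_{m-1}$. Then $K_m$ is empty for some $m$.
\end{lemma}

\begin{proof}
Suppose that no $K_m$ is empty. Let $\Sigma$ be the group of finitely supported sequences in $\{0,1\}^{\N}$ under addition modulo $2$. For $e\neq0$, let $|e|$ be the position of its last nonzero digit. Call $\phi:\Sigma\to K$ \emph{$m$-regular} if, for all $h,e\in\Sigma$ with $1\leq|e|=k\leq m$,
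\[
d_{t_k}(\phi(h),\phi(h+e))=0,\qquad d_{t_{k-1}}(\phi(h),\phi(h+e))\geq\eps_k.
\]

Each $x\in K_m$ equals $\phi(0)$ for an $m$-regular $\phi$ depending only on the first $m$ digits. For $m=0$, take a constant map. For $m\geq1$, take $x'$ as in the definition of $K_m$, and the $(m-1)$-regular maps associated with $x$ and $x'$. Their values agree before $t_{m-1}$ with $x$ and $x'$ respectively. Hence it suffices to use the first map when $h_m=0$ and the second when $h_m=1$.

The maps which are $m$-regular for all $m$ therefore form a nonempty, compact, translation invariant subset of $K^\Sigma$. Take $\phi$ in a minimal nonempty closed invariant subset. If $U$ is a neighbourhood of $\phi$, finitely many translates of $U$ cover this minimal set. So finitely many translates of $\{e:\phi(\cdot+e)\in U\}$ cover $\Sigma$, and the latter set is infinite. We can thus choose $e^1,e^2,\dots$ such that $m_j=|e^j|$ is strictly increasing and
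\[
d(\phi(h+e^j),\phi(h))\leq 2^{-j-2}\min\{1,\eps_{m_1},\dots,\eps_{m_{j-1}}\}
\]
for all $h$ in the group generated by $e^1,\dots,e^{j-1}$.

The maps $\psi_J(a)=\phi(\sum_{j\leq J}a_je^j)$ converge uniformly to a continuous map $\psi$, and $d(\psi,\psi_j)\leq\eps_{m_j}/4$. Set $s_j=t_{m_j-1}$. If $a_j=b_j$ for all $j\geq k$, then $d_{s_k}(\psi_J(a),\psi_J(b))=0$ for every $J$. If $a_j\neq b_j$ for some $j\geq k$, then $d_{s_j}(\psi_j(a),\psi_j(b))\geq\eps_{m_j}$, and so $d_{s_k}(\psi(a),\psi(b))\geq\eps_{m_j}/2$. Hence \eqref{tree} holds, which is a contradiction.
\end{proof}

\section{The problem with tame constraints under nonlinear expectation}

The main result of this section is the following Fatou lemma for strategies.

\begin{theorem}\label{fatou}
Let $K$ be tame and $S\in\St_0$. Let $\sigma^n$ be strategies such that $\sigma^n\wedge S=\sigma^1\wedge S$ and $d(\sigma^n,K)\to0$ a.s. Let $\xi_n\in\D$ satisfy $\xi_n\leq\eta$ for some $\eta\in\D$. Then there exist $\tau\in\St^K$ with $\tau\wedge S=\sigma^1\wedge S$ and $\xi\in\D$ such that
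\begin{description}
\item[(i)] for a.e.\ $\omega$, $(\tau(\omega),\xi(\omega))$ is a cluster point of $\{(\sigma^n(\omega),\xi_n(\omega))\}_{n\in\N}$;
\item[(ii)] $\E_S[\xi]\geq\limsup_{n}\E_S[\xi_n]$ a.s.
\end{description}
\end{theorem}

By translation invariance, we may assume that $\xi_n\geq1$. Let $Y^n_t=\E_t[\xi_n]$. For $u\in[0,T]$, $y\in H$ and a closed set $L\subset H$, define pathwise
\begin{align*}
W_u(y)&=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}Y^n_uI_{\{d_u(\sigma^n,y)\leq\gamma\}},\\
G_u(L)&=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}Y^n_uI_{\{d_u(\sigma^n,L)>\gamma\}}.
\end{align*}
These are the best limiting values among strategies which, by time $u$, have followed $y$ or have left $L$. More precisely, consider the cluster points $(w,a)$ of $\{(\sigma^n,Y^n_u)\}_n$. Then $W_u(y)$ is the largest $a$ with $d_u(w,y)=0$, and $G_u(L)$ is the supremum of those $a$ with $d_u(w,L)>0$. Each is $0$ if there is no such cluster point, and both are bounded by $\E_u[\eta]$. In particular,
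\begin{equation}\label{alive}
W_u(y)\geq1\ \text{ if }\ \liminf_nd_u(\sigma^n,y)=0,\qquad W_u(y)=0\ \text{ otherwise}.
\end{equation}

The key step is to find, at a given stopping time, one schedule which can be followed for a positive time without loss.

\begin{lemma}\label{local}
Let $K$ be tame and let $\theta\in\St_0$ satisfy $P(\theta<T)>0$. Let $\sigma^n$ be random schedules such that $\sigma^n\wedge u$ is $\F_u$-measurable for every $u\in\St_\theta$ and $d(\sigma^n,K)\to0$ a.s. Let $\xi_n\in\D$ satisfy $1\leq\xi_n\leq\eta\in\D$, and set $z=\limsup_nY^n_\theta$. Then there exist a $K$-valued $\F_\theta$-measurable $y$ and $\theta^*\in\St_\theta$ such that, on a set in $\F_\theta$ of positive probability,
\[
\theta^*>\theta,\qquad W_{\theta^*}(y)\geq1,\qquad \E_\theta[W_{\theta^*}(y)]\geq z.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. A set which it is costly to leave.} Let $L\subset K$ be closed and $s\in(0,T]$. Call the pair $(L,s)$ \emph{essential} if
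\[
P\big(\theta<s,\ \E_\theta[G_s(L)]<z\big)>0.
\]
The pair $(K,T)$ is essential, since $G_T(K)=0$ and $z\geq1$. No pair $(\emptyset,s)$ is essential, by Lemma \ref{tools}(a) and (b), since $G_s(\emptyset)=\limsup_nY^n_s$. By Lemma \ref{pruning}, there is therefore an essential pair $(L,s)$ such that $(D_{r,s,\eps}L,r)$ is not essential for any $r\in(0,s)$ and $\eps>0$.

Fix this pair and set $N_u=\E_u[G_s(L)]$. Choose constants $c,\delta>0$ such that
\[
A=\{\theta<s-\delta,\ \ N_\theta<c-\delta,\ \ c+\delta<z\}\in\F_\theta
\]
has positive probability.

\textbf{Step 2. Choice of $y$.} For all $j$ with $2^{-j}\leq\delta$, let $r_j=T\wedge2^{-j}(\lfloor2^j\theta\rfloor+1)$. These stopping times are $\F_\theta$-measurable, take finitely many values and decrease to $\theta$. On $A$ we have $\theta<r_j<s$, and Step 1 gives $\E_\theta[I_AG_{r_j}(D_{r_j,s,\eps}L)]\geq z$. By Lemma \ref{tools}(c),
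\begin{equation}\label{step2a}
\limsup_jG_{r_j}(D_{r_j,s,\eps}L)\geq z\quad\text{on }A.
\end{equation}
For $y\in K$ and $\eps>0$, set
\[
L(y,\eps)=\{x\in L:d_s(x,y)\geq\eps\},\qquad \ell(y,\eps)=\limsup_jG_{r_j}(L(y,\eps)).
\]
By right-continuity of the filtration, $\ell(y,\eps)$ is $\F_\theta$-measurable.

Cover $K$ by open $\eps$-balls with centres $y_1,\dots,y_p\in K$. Suppose that $d_r(w,D_{r,s,\eps}L)>0$. Then any two points of $\{x\in L:d_r(x,w)=0\}$ are at $d_s$-distance less than $\eps$. This set therefore misses some $L(y_i,2\eps)$, that is, $d_r(w,L(y_i,2\eps))>0$. Hence $G_r(D_{r,s,\eps}L)\leq\max_iG_r(L(y_i,2\eps))$, and \eqref{step2a} gives $\max_i\ell(y_i,2\eps)\geq z$ on $A$.

Taking $\eps=1/k$, we obtain $\F_\theta$-measurable points $y^k\in K$ with $\ell(y^k,2/k)\geq z$ on $A$. Let $y$ be an $\F_\theta$-measurable cluster point of $\{y^k\}$, for instance the lexicographically smallest one. If $d(y^k,y)+2/k\leq\eps$, then $L(y,\eps)\subset L(y^k,2/k)$. Since $G_u$ is a nonincreasing function of the set,
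\begin{equation}\label{step2}
\ell(y,\eps)\geq z\quad\text{on $A$, for every }\eps>0.
\end{equation}

\textbf{Step 3. A comparison.} Let $A'\subset A$ belong to $\F_\theta$. Suppose that $\theta'\in\St_\theta$ and $\zeta\in\D$ satisfy, on $A'$,
\begin{equation}\label{step3}
\theta<\theta'\leq s,\qquad \zeta\geq W_{\theta'}(y),\qquad \E_u[\zeta]\geq N_u+\delta\ \text{ for }\theta\leq u<\theta'.
\end{equation}
We claim that $\E_\theta[\zeta]\geq z$ on $A'$.

Fix $\eps,\gamma>0$ and $j$, and write $r=r_j$. Define
\begin{gather*}
E_n=A'\cap\{r<\theta'\}\cap\{d_r(\sigma^n,L(y,\eps))>\gamma\},\\
\rho_n=\inf\{u\geq r:d_u(\sigma^n,y)>\eps\}\wedge(\theta'\vee r),\qquad E_n'=E_n\cap\{\rho_n<\theta'\}.
\end{gather*}
The distance in the definition of $E_n$ is a lower semicontinuous function of $(r,\sigma^n\wedge r,y)$, so $E_n\in\F_r$. Moreover $\rho_n\in\St_r$. We have $d_{\theta'}(\sigma^n,y)\leq\eps$ on $E_n\setminus E_n'$, and $d_s(\sigma^n,y)>\eps$ on $E_n'$.

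Let $w$ be a cluster point of $\sigma^n(\omega)$ along the indices for which $\omega\in E_n'$. Then $d_s(w,y)\geq\eps$ and $d_r(w,L(y,\eps))\geq\gamma$. A point $x\in L$ with $d_s(w,x)=0$ would lie in $L(y,\eps)$ and satisfy $d_r(w,x)=0$, which is impossible. Thus $d_s(w,L)>0$. It follows that
\[
\beta_m:=G_s(L)\vee\sup_{n\geq m}Y^n_sI_{E_n'}\ \downarrow\ G_s(L).
\]
By Lemma \ref{tools}(d), the events $R_m=\{\sup_u(\E_u[\beta_m]-N_u)>\delta\}$ decrease to a null set. Set
\[
\zeta_m=\zeta\vee(\eta I_{R_m})\vee\sup_{n\geq m}Y^n_{\theta'}I_{\{d_{\theta'}(\sigma^n,y)\leq\eps\}}\in\D.
\]

For $n\geq m$, we check that $Y^n_{\rho_n}\leq\E_{\rho_n}[\zeta_m]$ on $E_n$. We split $E_n$ into three events of $\F_{\rho_n}$ and use Lemma \ref{tools}(a).
\begin{itemize}
\item On $E_n\setminus E_n'$, we have $Y^n_{\rho_n}=Y^n_{\theta'}\leq\zeta_m$.
\item On $E_n'\cap\{Y^n_{\rho_n}\leq N_{\rho_n}+\delta\}$, the inequality follows from \eqref{step3}.
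\item On $E_n'$ we have $\rho_n\leq s$ and $Y^n_s\leq\beta_m$, hence $Y^n_{\rho_n}\leq\E_{\rho_n}[\beta_m]$. So the remaining event is contained in $R_m$, where $\xi_n\leq\eta\leq\zeta_m$.
\end{itemize}
Consequently $Y^n_rI_{E_n}\leq\E_r[\zeta_m]$ for $n\geq m$. As $m\to\infty$, $\zeta_m$ decreases to
\[
\zeta^\eps=\zeta\vee\limsup_nY^n_{\theta'}I_{\{d_{\theta'}(\sigma^n,y)\leq\eps\}},
\]
which depends on neither $\gamma$ nor $j$. Letting $n\to\infty$, then $m\to\infty$, then $\gamma\downarrow0$, we obtain
\[
G_{r_j}(L(y,\eps))\leq\E_{r_j}[\zeta^\eps]\quad\text{on }A'\cap\{r_j<\theta'\}.
\]
Now let $j\to\infty$. By \eqref{step2} and right-continuity, $z\leq\E_\theta[\zeta^\eps]$ on $A'$. Finally, as $\eps\downarrow0$, $\zeta^\eps$ decreases to $\zeta\vee W_{\theta'}(y)$, which equals $\zeta$ on $A'$. The claim follows.

\textbf{Step 4. Choice of $\theta^*$.} Let $\theta_1=\inf\{u\geq\theta:N_u>c-\delta\}\wedge(s\vee\theta)$ and $u_j=r_j\wedge\theta_1$. On $A$ we have $\theta<\theta_1\leq s$. Step 3 applies with $A'=A$, $\theta'=u_j$ and $\zeta=c\vee W_{u_j}(y)$. Together with Lemma \ref{tools}(c), it gives
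\begin{equation}\label{step4}
\limsup_jW_{u_j}(y)\geq z>c+\delta\quad\text{on }A.
\end{equation}
Consider the stopping times
\[
\nu_J=\min\{u_j:\ j\leq J,\ W_{u_j}(y)>c+\delta\}\wedge\theta_1.
\]
On $A$ we have $\nu_J>\theta$, and $W_{\nu_J}(y)>c+\delta$ for all large $J$. Apply dominated convergence to $I_A(W_{\nu_J}(y)\wedge(c+\delta))$. We find a deterministic $J$ such that, with $\nu=\nu_J$ and $M_u=\E_u[W_\nu(y)]$, the event $A'=A\cap\{M_\theta>c\}$ has positive probability.

Let $\theta'=\inf\{u\geq\theta:M_u<c\}\wedge\nu$. Let $\theta''=\theta'$ on $\{W_{\theta'}(y)\geq M_{\theta'}\}$ and $\theta''=\nu$ elsewhere. Then
\[
\zeta:=\E_{\theta'}[W_{\theta''}(y)]=M_{\theta'}\vee W_{\theta'}(y).
\]
On $A'$ we have $\theta<\theta'\leq\theta_1$, and $\E_u[\zeta]\geq M_u\geq c\geq N_u+\delta$ for $\theta\leq u<\theta'$. By Step 3, $\E_\theta[W_{\theta''}(y)]\geq z$ on $A'$.

The function $u\mapsto\liminf_nd_u(\sigma^n,y)$ is continuous and nondecreasing. Let $\lambda\in\St_\theta$ be the infimum of the times $u\geq\theta$ at which it is positive, or $T$ if there is none. By \eqref{alive} and \eqref{step4}, $\lambda>\theta$ on $A$. Set $\theta^*=\theta''\wedge\lambda$. By \eqref{alive} again, $W_{\theta^*}(y)\geq1\vee W_{\theta''}(y)$ on $A'$. Hence the three assertions hold on $A'$.
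\end{proof}

\begin{proof}[Proof of Theorem \ref{fatou}]
Let $V=\limsup_nY^n_S$. Call a pair $(\theta,x)\in\St_S\times\St_0^{\N}$ \emph{good} if
\[
x=x\wedge\theta,\qquad x\wedge S=\sigma^1\wedge S,\qquad W_\theta(x)\geq1,\qquad \E_S[W_\theta(x)]\geq V.
\]
The pair $(S,\sigma^1\wedge S)$ is good. We say that $(\theta',x')$ \emph{extends} $(\theta,x)$ if $\theta\leq\theta'$ and $x'\wedge\theta=x$.

We first show that a good pair with $P(\theta<T)>0$ has a good extension with $E[\theta']>E[\theta]$. Choose $\F_\theta$-measurable integers $n_1<n_2<\cdots$ such that
\[
d_\theta(\sigma^{n_k},x)\leq1/k,\qquad Y^{n_k}_\theta\geq W_\theta(x)-1/k.
\]
By the zero-one law, $\E_u[\xi_{n_k}]=Y^{n_k}_u$ for $u\in\St_\theta$. Apply Lemma \ref{local} to $\{(\sigma^{n_k},\xi_{n_k})\}_k$, and let $y$, $\theta^*$ and the event $A$ be those it provides. The function $W'$ associated with this subsequence satisfies $W'_u\leq W_u$ for $u\in\St_\theta$. Since $W'_{\theta^*}(y)\geq1$ on $A$, \eqref{alive} shows that $y\wedge\theta=x$ there.

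Let $(\theta',x')$ equal $(\theta^*,y\wedge\theta^*)$ on $A$ and $(\theta,x)$ elsewhere. Then $x'\wedge t$ equals $x\wedge t$ on $\{t\leq\theta\}$ and is $\F_t$-measurable on $\{\theta<t\}$, so $x'$ is a strategy. Moreover $W_{\theta'}(x')\geq1$ and $\E_\theta[W_{\theta'}(x')]\geq W_\theta(x)$. Thus $(\theta',x')$ is the required extension.

Next, let $(\theta_k,x^k)$ be good pairs, each extending the previous one. Their increasing limit $(\theta,x)$ belongs to $\St_S\times\St_0^{\N}$ and extends all of them. We show that it is good. Since $d_\theta\leq d_{\theta_k}+\theta-\theta_k$, \eqref{alive} gives $W_\theta(x)\geq1$. For the same reason, the random variables
\[
\zeta_k=\limsup_nY^n_\theta I_{\{d_{\theta_k}(\sigma^n,x)\leq1/k\}}
\]
decrease to $W_\theta(x)$. By the zero-one law and Lemma \ref{tools}(b), $W_{\theta_k}(x^k)\leq\E_{\theta_k}[\zeta_k]$. Therefore $V\leq\E_S[\zeta_k]\to\E_S[W_\theta(x)]$.

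Now start from $(S,\sigma^1\wedge S)$. Given $(\theta_k,x^k)$, choose a good extension for which $E[\theta_{k+1}]$ is within $1/k$ of the supremum over all good extensions. The limit $(\theta,x)$ is good and has no good extension with a larger mean time. Hence $\theta=T$ a.s. Since $W_T(x)\geq1$ and $Y^n_T=\xi_n$, the pair $(\tau,\xi)=(x,W_T(x))$ is a cluster point of $\{(\sigma^n,\xi_n)\}$. In particular $\tau\in K$. Assertion (ii) holds because the pair is good.
\end{proof}

\begin{theorem}\label{exist}
Let $K$ be tame and let $F$ be a reward.
\begin{description}
\item[(i)] For all $S\in\St_0$ and $\sigma\in\St^K$, the essential supremum in \eqref{value} is attained.
\item[(ii)] Let $K^n\downarrow K$ be closed sets, not necessarily tame, and let $F_n\downarrow F$ be rewards. Then the corresponding values $v_0^n$ decrease to $v_0$. If $\sigma^n$ is $1/n$-optimal for $v_0^n$, then some optimal strategy for $v_0$ is a.s. a cluster point of $\{\sigma^n\}$.
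\end{description}
\end{theorem}

\begin{proof}
(i) Two strategies with the same history before $S$ can be pasted along any event of $\F_S$. The family in \eqref{value} is therefore upward directed, and it contains a sequence with $\E_S[F(\sigma^n)]\uparrow v(S,\sigma)$. Apply Theorem \ref{fatou} with $\xi_n=F(\sigma^n)$. Upper semicontinuity gives $F(\tau)\geq\xi$, so $\tau$ is optimal.

(ii) By compactness, $d(\sigma^n,K)\to0$. Apply Theorem \ref{fatou} with $\xi_n=F_n(\sigma^n)$. For each $m$ we get $\xi\leq F_m(\tau)$, hence $\xi\leq F(\tau)$. Thus $v_0\geq\E[F(\tau)]\geq\lim_nv_0^n\geq v_0$.
\end{proof}

The next result shows that tameness cannot be weakened in Theorem \ref{exist}, and hence not in Theorem \ref{fatou}.

\begin{proposition}\label{sharp}
Let $\mathbb{F}$ be the augmented filtration of a Brownian motion $B$, and suppose that $K$ is not tame. Then there is a bounded reward, $1$-Lipschitz in $x$, for which the supremum in \eqref{problem} is not attained under any $\E$ satisfying (E1)--(E5).
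\end{proposition}

\begin{proof}
Take a Tsirelson tree. Let $\beta_k$ be the indicator that the first coordinate of $B$ increases from $s_{k+2}$ to $s_{k+1}$. Let $\Gamma(\omega)$ consist of the two solutions $a\in\{0,1\}^{\N}$ of
\begin{equation}\label{tsirelson}
a_k=a_{k+1}+\beta_k\pmod 2,\qquad k\geq1.
\end{equation}
Set $F(\omega,x)=T-\min_{a\in\Gamma(\omega)}d(x,\psi(a))$.

Let $a^n_k=\beta_k+\dots+\beta_n\pmod2$ for $k\leq n$, and $a^n_k=0$ for $k>n$. Since $(a^n_j)_{j\geq k}$ is $\F_{s_{k+1}}$-measurable, \eqref{tree} shows that $\psi(a^n)\in\St^K$. The first $n$ digits of $a^n$ are those of an element of $\Gamma$. Hence $F(\psi(a^n))\to T$ uniformly, and $v_0=T$.

By strict monotonicity, an optimal strategy has the form $\psi(a)$ with $a\in\Gamma$ a.s. By \eqref{tree} and compactness, $a_k$ is a continuous function of $\psi(a)\wedge s_k$, so it is $\F_{s_k}$-measurable. By \eqref{tsirelson}, it is then $\F_{s_{k+1}}$-measurable. Let $t=\lim s_k$ and $\mathcal{H}_k=\F_t\vee\sigma(B_u-B_{s_{k+1}},\,u\geq s_{k+1})$. In the identity
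\[
a_1=\beta_1+\dots+\beta_k+a_{k+1}\pmod 2,
\]
all terms on the right except $\beta_k$ are measurable for $\F_{s_{k+2}}\vee\mathcal{H}_k$, while $\beta_k$ is a fair coin independent of this $\sigma$-field. So $P(a_1=1\,|\,\mathcal{H}_k)=1/2$ for all $k$. Since $\mathcal{H}_k\uparrow\F_T$, this contradicts martingale convergence.
\end{proof}

\section{The problem with arbitrary constraints under $g$-expectation}

In this section, $K$ is any nonempty closed subset of $H$. We take $\Omega=C([0,T];\R^m)$ with the Wiener measure and its augmented filtration, and we make the following assumptions.
\begin{description}
\item[(G1)] $F:\Omega\times K\to\R$ is bounded, Borel, and upper semicontinuous in $x$.
\item[(G2)] $g:\Omega\times[0,T]\times K\times\R\times\R^m\to\R$ is Borel, and $g(\omega,t,x,y,z)$ depends on $(\omega,x)$ only through $\omega_{\cdot\wedge t}$ and $x\wedge t$. It is continuous in $x$ and $\kappa$-Lipschitz in each of $y$ and $z$, and $g(\cdot,\cdot,\cdot,0,0)$ is bounded.
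\end{description}

\begin{definition}
A weak strategy $\alpha$ consists of a probability space with measure $Q$, a filtration $\mathbb{G}=\{\G_t\}$ satisfying the usual conditions, an $m$-dimensional $\mathbb{G}$-Brownian motion $B$, and a $K$-valued sequence $\tau$ of $\mathbb{G}$-stopping times.
\end{definition}

Given $\alpha$, write $g_t(y,z)=g(B,t,\tau,y,z)$. By \cite[Section 5]{EPQ}, the equation
\begin{equation}\label{bsde}
Y_t=F(B,\tau)+\int_t^Tg_s(Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s-(N_T-N_t)
\end{equation}
has a unique square integrable solution in which $N$ is an RCLL martingale with $N_0=0$ and $[N,B]=0$. The standard estimates give
\begin{equation}\label{apriori}
|Y|\leq C_0,\qquad E_Q\Big[\int_0^T|Z_t|^2dt+N_T^2\Big]\leq C_0,
\end{equation}
where $C_0>0$ does not depend on $\alpha$. Set $J(\alpha)=E_Q[Y_0]$ and $\bar v=\sup_\alpha J(\alpha)$.

Every $\tau\in\St^K$ is a weak strategy on the Wiener space, and we put $v_0=\sup_{\tau\in\St^K}J(\tau)\leq\bar v$. If $g=g(\omega,t,z)$ and $g(\omega,t,0)=0$, then $J(\tau)$ is the $g$-expectation of $F(\tau)$, and $v_0$ is the value in \eqref{problem}.

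\begin{theorem}\label{weak}
Assume (G1) and (G2).
\begin{description}
\item[(i)] There exists a weak strategy $\alpha$ with $J(\alpha)=\bar v$.
\item[(ii)] For every such $\alpha$, the solution of \eqref{bsde} satisfies $N=0$ and $Y_0=\bar v$ a.s.
\item[(iii)] If $F$ is continuous in $x$, then $\bar v=v_0$.
\end{description}
\end{theorem}

Assertion (i) does not follow by simply passing to a limit in law.

\begin{example}\label{notusc}
Take $m=1$, $g=\kappa|z|$ with $\kappa>0$, one right with dates $\{T/2,T\}$, and $F=I_{\{x_1=T/2\}}$. Let $\tau^n_1=T/2$ exactly when $\int_0^{T/2}\operatorname{sgn}(\sin nt)\,dB_t>0$. Then $J(\tau^n)=P(B_{T/2}+\kappa T/2>0)>1/2$ for all $n$. In the limit in law, the exercise date is decided by a fair coin independent of $B$. The strategy which tosses this coin has value $1/2$.
\end{example}

We need two lemmas. The first describes the gain from changing the drift of a noise orthogonal to $B$. On a weak strategy, consider a bounded adapted process $Y$ with
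\begin{equation}\label{sub}
Y_t=Y_0-\int_0^ta_s\,ds+\int_0^tZ_s\,dB_s+N_t,\qquad Y_T\leq F(B,\tau).
\end{equation}
Here $a$ and $Z$ are progressively measurable and square integrable, and $N$ is a square integrable RCLL martingale with $N_0=0$ and $[N,B]=0$.

\begin{lemma}\label{tilt}
Let $R$ be a square integrable martingale with $R_0=0$ and $[R,B]=0$, whose stochastic exponential $L$ is a strictly positive martingale. Suppose that
\begin{equation}\label{C}
C_t=\langle R,N\rangle_t+\int_0^t\big(g_s(Y_s,Z_s)-a_s\big)\,ds
\end{equation}
is nondecreasing. Then replacing $Q$ by $Q'=L_T\cdot Q$ gives a weak strategy $\alpha'$ with $J(\alpha')\geq E_Q[Y_0]$. The inequality is strict unless $C_T=0$ a.s.
\end{lemma}

\begin{proof}
By Girsanov's theorem, under $Q'$ the process $B$ is a $\mathbb{G}$-Brownian motion and $\widetilde N=N-\langle R,N\rangle$ is a local martingale with $[\widetilde N,B]=0$. We have
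\[
dY_t=-g_t(Y_t,Z_t)\,dt+dC_t+Z_t\,dB_t+d\widetilde N_t.
\]
Let $(Y',Z',N')$ solve \eqref{bsde} under $Q'$. Write $g_t(Y'_t,Z'_t)-g_t(Y_t,Z_t)=p_t(Y'_t-Y_t)+q_t\cdot(Z'_t-Z_t)$ with $|p|,|q|\leq\kappa$. Let $\Gamma$ solve $d\Gamma_t=\Gamma_t(p_t\,dt+q_t\,dB_t)$ with $\Gamma_0=1$.

By It\^o's formula, $\Gamma(Y'-Y)+\int\Gamma\,dC$ is a $Q'$-local martingale. It is bounded below by a constant multiple of $-\sup_t\Gamma_t$, which is integrable, so it is a supermartingale. Since $Y'_T\geq Y_T$,
\[
E_{Q'}[Y'_0-Y_0]\geq E_{Q'}\Big[\int_0^T\Gamma_t\,dC_t\Big].
\]
The result follows because $Q'=Q$ on $\G_0$.
\end{proof}

The second lemma shows that a maximizing sequence produces enough orthogonal noise to make up for the loss. We use the following fact on stable convergence \cite{JM}.
\begin{description}
\item[(S)] Let $(X^n,V^n)\to(X,V)$ in law in a product of Polish spaces, where all $X^n$ have the same law. If $f$ is bounded, Borel and upper semicontinuous in the second variable, then $\limsup_nE[f(X^n,V^n)]\leq E[f(X,V)]$. Consequently, the expectations converge if $f$ is Borel and continuous in the second variable and $\{f(X^n,V^n)\}$ is uniformly integrable.
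\end{description}

\begin{lemma}\label{limit}
There exist a weak strategy, a bounded process $Y$ of the form \eqref{sub} with $E_Q[Y_0]=\bar v$, and a continuous martingale $R$ with $R_0=0$, $[R,B]=0$ and $\langle R\rangle_T\leq\kappa^2T$, such that the process \eqref{C} is nondecreasing.
\end{lemma}

\begin{proof}
\textbf{Step 1. Compactness.} Take weak strategies $\alpha^n$ with $J(\alpha^n)\to\bar v$, and let $(Y^n,Z^n,N^n)$ be the solutions of \eqref{bsde}. Let $\{\phi_j\}$ be a uniformly dense sequence in the set of continuous, compactly supported maps $\phi:\R^m\to\R^m$ with $|\phi|\leq1$. Set
\[
\xi^n=F(B^n,\tau^n),\qquad \Lambda^n=dt\,\delta_{Z^n_t}(dz),\qquad U^{n,j}=\int_0^\cdot\phi_j(Z^n_t)\,dB^n_t.
\]
Let $\mathcal{Y}$ be the Polish space of measures on $[0,T]\times\R^m$ with first marginal $dt$ and finite first moment, equipped with the $1$-Wasserstein metric. Consider
\[
\Theta^n=\big(B^n,\tau^n,\xi^n,Y^n,\Lambda^n,(U^{n,j})_j\big)\in\Omega\times K\times\R\times L^2[0,T]\times\mathcal{Y}\times C[0,T]^{\N}.
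\]

The laws of $\Theta^n$ are tight. For $\Lambda^n$ this follows from \eqref{apriori}, and for $U^{n,j}$ from Kolmogorov's criterion. For $Y^n$, let $\underline t$ be the last point before $t$ of a uniform grid of mesh $\Delta$. Orthogonality of martingale increments and \eqref{apriori} give $E\int_0^T|Y^n_t-Y^n_{\underline t}|^2dt\leq C\Delta$. Thus $Y^n$ is uniformly close in probability to a bounded finite-dimensional set, which gives tightness. Along a subsequence, $\Theta^n$ converges in law to some
\[
\Theta=\big(B,\tau,\xi,Y,\Lambda,(U^j)_j\big).
\]
Applying (S) to $I_{\{\xi\leq F(\omega,x)\}}$, we get $\xi\leq F(B,\tau)$ a.s.

Let $\Theta|_t$ consist of $\tau\wedge t$ and the restrictions of $B$, $Y$, $\Lambda$ and the $U^j$ to $[0,t]$. It is a continuous function of $\Theta$. Let $\mathbb{G}$ be the usual augmentation of the filtration $\sigma(\Theta|_t)$, and write $\Lambda=dt\,\Lambda_t(dz)$ with a predictable kernel. Define
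\[
a_t=\int g_t(Y_t,z)\,\Lambda_t(dz),\qquad A_t=\int_0^ta_s\,ds,\qquad Z_t=\int z\,\Lambda_t(dz),\qquad \bar M=\xi+A_T.
\]
For a fixed path of $B$, $A_t$ is a continuous function of $(\tau,Y,\Lambda)$. Indeed, it is Lipschitz in $Y$, and continuity in $(\tau,\Lambda)$ follows from (S), with time as the first variable, and the linear growth of $g$. By \eqref{apriori} and lower semicontinuity, $a$, $Z$ and $\bar M$ are square integrable. Let $M_t=E[\bar M|\G_t]$.

\textbf{Step 2. Identification of the limit.} Let $s<t$, and let $h\geq0$ be a bounded continuous function of $\Theta|_s$. Write $\Delta X=X_t-X_s$. In the $n$-th model, $Y^n+A^n=Y^n_0+\int Z^ndB^n+N^n$ is a martingale with terminal value $\bar M^n$. Hence the following relations hold for $\Theta^n$:
\begin{align*}
&E[h\,\Delta U^j]=0,\qquad E[h\,(\Delta U^j)^2]\leq(t-s)E[h],\\
&E[h\,\Delta U^j\Delta B]=E\Big[h\int_s^t\!\!\int\phi_j(z)\,\Lambda_u(dz)\,du\Big],\\
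&E[h\,\Delta U^j\bar M]=E\Big[h\int_s^t\!\!\int\phi_j(z)\cdot z\,\Lambda_u(dz)\,du\Big],\\
&E[h\,\Delta B\,\bar M]=E\Big[h\int_s^tZ_u\,du\Big],\qquad E\Big[h\int_s^t(Y_u+A_u-\bar M)\,du\Big]=0.
\end{align*}
The random variables under the expectations are bounded in $L^{3/2}$, uniformly in $n$. By (S), the relations hold for $\Theta$. Likewise, $\Delta B$ is independent of $\Theta|_s$. By a monotone class argument and continuity in $s$, all this remains true for bounded $\G_s$-measurable $h\geq0$.

Thus $B$ is a $\mathbb{G}$-Brownian motion, and we have a weak strategy. Each $U^j$ is a continuous martingale with $d\langle U^j\rangle_t\leq dt$. The martingale $N=M-M_0-\int Z\,dB$ satisfies $[N,B]=0$ and
\begin{equation}\label{bracket}
d\langle U^j,N\rangle_t=\int\phi_j(z)\cdot(z-Z_t)\,\Lambda_t(dz)\,dt.
\end{equation}
By the last of the relations above, $\int_0^\cdot(Y_u+A_u-M_u)\,du$ is a continuous martingale of finite variation, so it vanishes. We may therefore replace $Y$ by its RCLL version $M-A$. This process is bounded, and $Y_T=E[\xi|\G_T]\leq F(B,\tau)$. So \eqref{sub} holds, and $E[Y_0]=E[\bar M]=\lim_nE[\bar M^n]=\bar v$.

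\textbf{Step 3. The change of drift.} Let $N^c$ be the continuous martingale part of $N$. Take the Lebesgue decomposition of $dQ\,d\langle N^c\rangle_t$ with respect to $dQ\,dt$ on the predictable $\sigma$-field. It gives a predictable set $\Pi$ of full $dQ\,dt$-measure and a predictable process $b\geq0$, zero outside $\Pi$, with $I_\Pi\,d\langle N^c\rangle_t=b_t^2\,dt$.

The martingale $U^j$ is continuous and the bracket \eqref{bracket} is absolutely continuous, so $\langle U^j,N\rangle=\langle U^j,\int I_\Pi\,dN^c\rangle$. By the Kunita--Watanabe inequality, the density in \eqref{bracket} is at most $b_t$. Taking the supremum over $j$, we obtain, $dQ\,dt$-a.e.,
\[
\int|z-Z_t|\,\Lambda_t(dz)\leq b_t,\qquad\text{hence}\qquad a_t\leq g_t(Y_t,Z_t)+\kappa b_t.
\]
Set $R=\kappa\int I_{\{b>0\}}b^{-1}dN^c$. Then $[R,B]=0$, $\langle R\rangle_T\leq\kappa^2T$ and $d\langle R,N\rangle_t=\kappa b_t\,dt$. So the process \eqref{C} is nondecreasing.
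\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
(i) The martingale $R$ of Lemma \ref{limit} satisfies Novikov's condition. Lemma \ref{tilt} then gives a weak strategy with value at least $\bar v$.

(ii) Let $\alpha$ be optimal and let $(Y,Z,N)$ solve \eqref{bsde}. The jumps of $N$ are those of $Y$, so they are bounded by $2C_0$. With $\lambda=1/(4C_0)$, the stochastic exponential of $\lambda N$ is strictly positive. It is bounded up to the time $\rho_k$ at which it first exceeds $k$. Apply Lemma \ref{tilt} with $R=\lambda N_{\cdot\wedge\rho_k}$, for which $C=\lambda\langle N\rangle_{\cdot\wedge\rho_k}$. Optimality forces $C_T=0$. Letting $k\to\infty$ gives $N=0$.

If the event $\{Y_0>\bar v\}\in\G_0$ had positive probability, conditioning on it would give a weak strategy with value above $\bar v$. Hence $Y_0\leq\bar v$. Since $E_Q[Y_0]=\bar v$, equality holds a.s.

(iii) Let $\alpha$ be optimal and $\eps>0$. Consider a step function $\zeta=\sum_{i<k}\zeta_iI_{(t_i,t_{i+1}]}$, where $t_i=iT/k$. For $(\omega,x)\in\Omega\times K$, let $X$ solve the pathwise equation
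\[
X_t=\bar v-\int_0^tg(\omega,s,x,X_s,\zeta_s)\,ds+\sum_{i<k}\zeta_i\cdot(\omega_{t\wedge t_{i+1}}-\omega_{t\wedge t_i}),
\]
and set $\Psi(\omega,x,\zeta)=|X_T-F(\omega,x)|^2$. The function $\Psi$ is continuous in $(x,\zeta)$. For $\zeta$ in a bounded set, it is at most $C(1+\|\omega\|_\infty^2)$.

By (ii), $Y$ solves the same forward equation with the integrand $Z$ in place of $\zeta$, and $Y_T=F(B,\tau)$. Approximate $Z$ in $L^2$ by a bounded adapted step process $\zeta$. By Gronwall's inequality, we can arrange that $E[\Psi(B,\tau,\zeta)]<\eps$.

Extend $B$ beyond $T$ by an independent Brownian motion. For $h=T/(kl)$ with $l\in\N$, let $B^h_t=B_{t+h}-B_h$, $t\in[0,T]$. This is a Brownian motion, and $B^h\to B$ uniformly as $h\to0$. By (S), we can fix $h$ with
\begin{equation}\label{shift}
E[\Psi(B^h,\tau,\zeta)]<\eps.
\end{equation}

For $0\leq p\leq kl$, let $V_p=(\tau\wedge ph,(\zeta_i)_{t_i\leq ph})$. The increments of $B$ after $ph$ are independent of $\G_{ph}$. So the conditional law of $V_p$ given $(B,V_0,\dots,V_{p-1})$ depends on $B$ only through $B_{\cdot\wedge ph}$. Sample these laws successively. Without changing the law of $(B,\tau,\zeta)$, we may then assume that $V_p$ is a Borel function of $(B_{\cdot\wedge ph},U)$, where $U$ is a random vector independent of $B$.

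Now $U'=(U,B_{\cdot\wedge h})$ is independent of $B^h$, and $V_{p+1}$ is a function of $U'$ and $B^h_{\cdot\wedge ph}$. Hence, for almost every fixed value $u$ of $U'$, we obtain a $K$-valued strategy $\tau^u$ and an adapted step process $\zeta^u$ in the augmented filtration of $B^h$. By \eqref{shift}, we can choose such a $u$ with $E[\Psi(B^h,\tau^u,\zeta^u)]<\eps$.

The associated pair $(X,\zeta^u)$ solves the backward SDE with generator $g(B^h,\cdot,\tau^u,\cdot,\cdot)$ and terminal value $X_T$, and $X_0=\bar v$. The stability estimate for Lipschitz backward SDEs \cite[Section 2]{EPQ} gives $|J(\tau^u)-\bar v|^2\leq C\eps$, with $C$ depending only on $\kappa$ and $T$. Therefore $v_0\geq\bar v$.
\end{proof}

\section{Control problems as multiple stopping problems}

Let $\mathcal{U}$ be a compact metric space of control paths. Suppose that it carries pseudometrics $\varrho_t$, $t\in[0,T]$, such that $t\mapsto\varrho_t(u,u')$ is continuous and nondecreasing, $\varrho_0=0$, and $\varrho_T$ is the metric. The relation $\varrho_t(u,u')=0$ means that $u$ and $u'$ agree before $t$. An \emph{adapted control} is a random element $u$ of $\mathcal{U}$ such that $\varrho_t(u,u')$ is $\F_t$-measurable for all $t$ and $u'\in\mathcal{U}$.

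\begin{proposition}\label{code}
There is a homeomorphism $e$ from $\mathcal{U}$ onto a closed set $K\subset H$ such that $\varrho_t(u,u')=0$ if and only if $e(u)\wedge t=e(u')\wedge t$. In every right-continuous filtration, $u$ is an adapted control if and only if $e(u)$ is a strategy.
\end{proposition}

\begin{proof}
Let $\{u_j\}$ be dense in $\mathcal{U}$. Index the rights by the pairs $(j,q)$, with $q$ a positive rational, and set
\[
e(u)_{j,q}=\inf\{t:\ t+\varrho_t(u,u_j)\geq q\}\wedge T.
\]
Each coordinate is $1$-Lipschitz in $u$. For $t\leq T$, we have $e(u)_{j,q}<t$ if and only if $t+\varrho_t(u,u_j)>q$. This gives the assertion on adaptedness. It also shows that $e(u)\wedge t=e(u')\wedge t$ if and only if $\varrho_s(u,u_j)=\varrho_s(u',u_j)$ for all $j$ and $s\leq t$, that is, $\varrho_t(u,u')=0$. Taking $t=T$ shows that $e$ is injective, and compactness completes the proof.
\end{proof}

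Consequently, Theorem \ref{weak} holds for every such $\mathcal{U}$, with (G1) and (G2) read on $\mathcal{U}$. Theorems \ref{fatou} and \ref{exist} hold whenever $e(\mathcal{U})$ is tame.

\begin{example}
(1) Let $\mathcal{U}$ consist of the nondecreasing functions from $[0,T]$ to $[0,1]$, identified when equal a.e., with $\varrho_t(u,u')=\int_0^t|u_s-u'_s|\,ds$. This is finite fuel singular control. Jumps of size $2^{-k}a_k$ at the times $s_{k+1}$ form a Tsirelson tree, so by Proposition \ref{sharp} an optimal adapted control may fail to exist. Under (G1) and (G2), Theorem \ref{weak} still gives an optimal weak control, with no concavity of the reward or of the generator. It applies equally to swing contracts with a bounded consumption rate, where $\mathcal{U}$ is the set of cumulative consumption paths and $\varrho_t$ is the uniform distance on $[0,t]$.

(2) Restrict the last contract to rates which are piecewise constant with at most a given number of changes. The criterion of Example \ref{extame} holds with $\pi_t(u)=(u_{\cdot\wedge t},u'(t+))$, so this set is tame, although the dates in $e(u)$ are dense in $[0,T]$. By Theorem \ref{exist}, an optimal adapted control exists for every reward and every $\mathbb{F}$-expectation satisfying (E1)--(E5).
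\end{example}

\appendix
\renewcommand\thesection{Appendix A}
\section{ }
\renewcommand\thesection{A}

An $\mathbb{F}$-expectation satisfying (H0)--(H4) has the following properties; see \cite[Part I]{BY} and the Appendix of \cite{L1}. Here $\xi,\xi',\eta\in\D$, $\rho\in\St_0$ and $\E=\E_0$.
\begin{description}
\item[(E1)] $\D$ contains the nonnegative constants and is closed under addition. It contains every $\F_T$-measurable random variable lying between $0$ and one of its elements. The process $\{\E_t[\xi]\}$ is adapted and RCLL, and its value $\E_\rho[\xi]$ at time $\rho$ belongs to $\D$.
\item[(E2)] ``Strict monotonicity'': if $\xi\leq\xi'$, then $\E_\rho[\xi]\leq\E_\rho[\xi']$. If in addition $\E[\xi]=\E[\xi']$, then $\xi=\xi'$ a.s.
\item[(E3)] ``Time consistency'': $\E_\rho[\E_\nu[\xi]]=\E_\rho[\xi]$ for $\nu\in\St_\rho$.
\item[(E4)] ``Zero-one law and translation invariance'': $\E_\rho[I_A\xi+\xi']=I_A\E_\rho[\xi]+\xi'$ if $A\in\F_\rho$ and $\xi'$ is $\F_\rho$-measurable.
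\item[(E5)] ``Dominated convergence'': if $\xi_n\in\D$, $\xi_n\leq\eta$ and $\xi_n\to\xi$ a.s., then $\E_\rho[\xi_n]\to\E_\rho[\xi]$ a.s.
\end{description}

\begin{lemma}\label{tools}
\begin{description}
\item[(a)] Let $\rho,\nu\in\St_0$ satisfy $\rho\leq\nu$ on $A\in\F_\rho$. Then $\E_\rho[\E_\nu[\xi]]=\E_\rho[\xi]$ on $A$. If $\E_\nu[\xi]\leq\E_\nu[\xi']$ on $A$, or if $\xi\leq\xi'$ on $A$, then $\E_\rho[\xi]\leq\E_\rho[\xi']$ on $A$.
\item[(b)] If $\xi_n\in\D$ and $\xi_n\leq\eta$, then $\limsup_n\E_\rho[\xi_n]\leq\E_\rho[\limsup_n\xi_n]$.
\item[(c)] Let $u_j\downarrow\theta$ be stopping times, and let $\zeta_j$ be $\F_{u_j}$-measurable with $0\leq\zeta_j\leq\E_{u_j}[\eta]$. Then $\limsup_j\E_\theta[\zeta_j]\leq\limsup_j\zeta_j$.
\item[(d)] If $\beta_m\downarrow\beta$ in $\D$, then $\sup_t(\E_t[\beta_m]-\E_t[\beta])\downarrow0$ a.s.
\end{description}
\end{lemma}

\begin{proof}
(a) By (E3) and (E4), $I_A\E_\rho[\xi]=\E_\rho[I_A\E_{\nu\vee\rho}[\xi]]=\E_\rho[I_A\E_\nu[\xi]]$. The assertions follow from (E2) and (E4), the last one by taking $\nu=T$.

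(b) Apply (E2) and (E5) to $\sup_{k\geq n}\xi_k$.

(c) The random variable $\zeta=\limsup_j\zeta_j$ is $\F_\theta$-measurable and at most $\E_\theta[\eta]$. For $\delta>0$, let $A_j=\{\zeta_j>\zeta+\delta\}\in\F_{u_j}$. Then $\zeta_j\leq\E_{u_j}[\zeta+\delta+\eta I_{A_j}]$, so
\[
\E_\theta[\zeta_j]\leq\zeta+\delta+\E_\theta[\eta I_{A_j}].
\]
Since $I_{A_j}\to0$, the last term tends to $0$ by (E5).

(d) Fix $\delta>0$. Let $R_m$ be the event that the supremum exceeds $\delta$. These events decrease to an event $R$. Let $\nu_m=\inf\{t:\E_t[\beta_m]-\E_t[\beta]>\delta\}\wedge T$. Then $R_m\in\F_{\nu_m}$, and right-continuity and (E4) give
\[
\E_{\nu_m}[\beta_m]\geq\E_{\nu_m}[\beta]+\delta I_{R_m}=\E_{\nu_m}[\beta+\delta I_{R_m}].
\]
Hence $\E[\beta_m]\geq\E[\beta+\delta I_R]$. Letting $m\to\infty$ and using (E5) and (E2), we obtain $P(R)=0$.
\end{proof}

\end{document}
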